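# Doubling the anisotropy: sharp limits for rotation-invariant kernels on power-law data

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian inputs whose covariance eigenvalues decay as $j^{-\alpha}$ with $\alpha<1$, Rizzi, Wortsman Zurich and Loureiro showed that kernel ridge regression learns the degree-$m$ part of a target aligned with the leading principal directions from $d^{m(1-\alpha)}$ samples. We determine how far this can be improved by any rotation-invariant kernel and any way of fitting it. For $0<\alpha<1/2$ the answer is $\Theta(d^{m(1-2\alpha)})$, and we compute the exact limit of the best possible error at this scale. For $\alpha>1/2$ the dimension drops out, even when the effective dimension diverges. For a general covariance, the barrier is set by the stable rank. The lower bound assumes neither smoothness nor positivity, and the kernel may be chosen after seeing the data. It is attained by one pass of stochastic gradient descent with a rescaled polynomial kernel, and by ordinary ridge regression with a specially built kernel. For single-index targets we obtain the optimal counterpart of the phase diagram of Rizzi et al., which shows which of its regions can be improved.

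## 1 Introduction & motivation

On isotropic data in dimension $d$, a rotation-invariant kernel needs about $d^m$ samples to learn a polynomial of degree $m$. This limit applies to every linear combination of the kernel sections at the training points, and kernel ridge regression (KRR) attains it (Ghorbani et al., 2021). In the isotropic theory, KRR therefore represents kernel methods as a whole.

Anisotropy lowers the cost. For covariance eigenvalues $\sigma_j\propto j^{-\alpha}$ with $0<\alpha<1$, Wortsman and Loureiro (2025) and Rizzi et al. (2026) found that $d$ is replaced by the effective dimension $\operatorname{Tr}\Sigma/\sigma_1\asymp d^{1-\alpha}$, provided the target is aligned with the leading principal directions. Rizzi et al. give a phase diagram in which staircase learning curves turn into power laws at $\alpha=1$. These results describe one estimator with one family of kernels, and leave open whether the thresholds are limits of kernel methods. We settle this question. Our **main contributions** are:

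- **A barrier for all rotation-invariant kernels.** Let $R=\operatorname{Tr}\Sigma^2/\sigma_1^2$ be the stable rank of an arbitrary covariance. With $n\le R^{m-\delta}$ samples, no rotation-invariant kernel method learns any component of degree $m$ or more of a multi-index target (Theorem 1).
- **Matching estimators.** For aligned targets, $n\gg R^m$ samples suffice for one pass of SGD (Theorem 2). KRR cannot beat $d^{m(1-\alpha)}$ with any tuning of a polynomial inner-product kernel, but reaches $R^m$ when the kernel's coefficients may depend on the norms of the inputs (Theorem 3).
- **Optimal learning curves.** For $0<\alpha\le1/2$ we compute the exact limit of the best possible error at $n\sim\psi R^m$. The formula has a further transition at $\alpha=1/4$ (Theorem 4). For $\alpha>1/2$ the staircase is replaced by the rate $n^{-2\alpha+o(1)}$ (Theorem 5).

At $\alpha=0.4$, for example, a cubic function of the first principal component costs $d^{1.8}$ samples in the setting of Rizzi et al., while the optimal cost is $d^{0.6}$. Section 5 makes the comparison across their phase diagram.

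### Further related work

**Polynomial barriers.** Following El Karoui (2010), barriers under anisotropy were proved by Ghorbani et al. (2020) for a spiked model, and by Donhauser et al. (2021) and Kaushik et al. (2025) for general covariances. They concern KRR with regular kernels and are expressed through the effective dimension. Theorem 3 shows that rotation invariance alone does not imply such a barrier. The approximation lower bounds of Ghorbani et al. (2021) and Mei et al. (2022) allow arbitrary coefficients, but rely on isotropy or on spectral assumptions about a given feature map.

**Linear models.** Under anisotropy, a negative ridge (Kobak et al., 2020) or an inflated interpolator (Freeman, 2025) can outperform interpolation. Closest to our work, Ranade and Sahai (2026) study a stylized linear model with one spike of variance $\gamma$. They show that the span of the training points becomes useful at $n\approx d/\gamma^2$, whereas interpolation needs $d/\gamma$, and that one pass of SGD with a large step reaches the earlier threshold. This is the linear, single-spike form of our separation, and the use of large steps for this purpose is theirs. We treat every degree, every covariance and all rotation-invariant kernels.

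**Techniques.** Annihilating ridge functions by a constant-coefficient differential operator is classical (Lin and Pinkus, 1993). Our main technical step is an operator with variable complex coefficients that also annihilates arbitrary dependence on the norm. The bandwidth in Theorem 2 is the anisotropic version of that of Cheng and Singer (2013). Using a spike in the kernel as a ridge, as we do in Theorem 3, goes back at least to Haas et al. (2023).

### Notation

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the input law. For matrices, $\|\cdot\|$ is the operator norm. We write $u\cdot v=\sum_ju_jv_j$, also for complex vectors.

The normalized Hermite polynomials are $H_\beta=\prod_j\mathrm{He}_{\beta_j}(z_j)/\sqrt{\beta!}$. The $k$-th chaos is the span of those with $|\beta|=k$, and $\Pi_k$ is the projection onto it. For a homogeneous polynomial $p=\sum p_\beta w^\beta$, set ${:}p{:}=\sum p_\beta\sqrt{\beta!}\,H_\beta$. Limits are taken as $d\to\infty$, and $o_P,O_P$ refer to the training sample.

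## 2 Setting & Background

Let $x=\Sigma^{1/2}z$ with $z\sim\mathcal N(0,I_d)$, $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_d>0)$ and $\operatorname{Tr}\Sigma=1$. We identify functions of $x$ with functions of $z$. The training inputs $X=(x_1,\dots,x_n)$ are independent, with $x_i=\Sigma^{1/2}Z_i$. The labels are $y_i=f_\star(x_i)+\varepsilon_i$, where the noise is centred, independent of everything else, and has fixed variance $\sigma_\varepsilon^2$. With kernel matrix $K$, the KRR predictor is $\hat f_\lambda=k(\cdot,X)(K+\lambda I)^{-1}y$.

The stable rank of a set of coordinates $B\subset[d]$ is
$$R_B=\frac{\sum_{j\in B}\sigma_j^2}{\max_{j\in B}\sigma_j^2},\qquad R=R_{[d]}.$$
*Power-law data* means $\Sigma\propto S:=\operatorname{diag}(j^{-\alpha})$. Then
$$R\sim\begin{cases}d^{1-2\alpha}/(1-2\alpha)&\alpha<1/2,\\ \log d&\alpha=1/2,\\ \zeta(2\alpha)&\alpha>1/2.\end{cases}$$

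A kernel is rotation-invariant if it depends only on $\|x\|$, $\|x'\|$ and $x\cdot x'$.

**Definition 1 (Kernel predictors).** Let $\mathcal K(X)$ be the space of all functions
$$x\mapsto\sum_{i=1}^n g_i\big(\|x\|^2,\;x_i\cdot x\big)$$
in which each term is square-integrable. The *optimal kernel risk* is
$$\mathcal R_n^*=\inf_{f\in\mathcal K(X)}\|f-f_\star\|^2 .$$

The space $\mathcal K(X)$ contains the predictors built from Gaussian, Laplace and fully connected neural tangent kernels, with any bandwidth, loss or ridge. The $g_i$ may depend on the data, on $\Sigma$ and on $f_\star$. Lower bounds on $\mathcal R_n^*$ therefore hold even without noise. Our question is:

> *How many samples are needed before $\mathcal K(X)$ contains a good predictor, and can one be found at that sample size?*

**Assumption 1 (Aligned target).** $f_\star=g(z_1,\dots,z_s)$, where $s$ and $g\in L^4(\mathcal N(0,I_s))$ do not depend on $d$.

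Targets that involve all coordinates are treated in Theorem 1 and Section 5.

## 3 The stable-rank barrier

**Theorem 1 (Lower bound).** Fix $m,s\ge1$, $\delta\in(0,1)$ and $g\in L^2(\mathcal N(0,I_s))$. For each $d$, let $\Sigma$ be arbitrary and let $B\subset[d]$ satisfy $R_B\to\infty$. Let $f_\star=g(U^\top z)$, where $U\in\mathbb R^{d\times s}$ has orthonormal columns supported in $B$. If $n\le R_B^{m-\delta}$, then
$$\mathcal R_n^*\ge\|\Pi_{\ge m}f_\star\|^2-o_P(1).$$

The choice $B=[d]$ covers every multi-index target.

**Remark 1.** The square of the covariance appears because $x_i\cdot x=(\Sigma Z_i)\cdot z$. The $m$-th chaos of any function of this inner product is a multiple of the tensor $(\Sigma Z_i)^{\otimes m}$, and $\Sigma Z_i\sim\mathcal N(0,\Sigma^2)$. This reasoning fails once $g_i$ also depends on $\|x\|$. Concentration of the norm does not repair it, since $g_i$ may vary on arbitrarily fine scales and the $n$ terms may be huge and nearly cancel.

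We therefore construct a function $\Psi$ that is exactly orthogonal to $\mathcal K(X)$. Any such $\Psi\neq0$ gives
$$\mathcal R_n^*\ \ge\ \frac{\langle\Psi,f_\star\rangle^2}{\|\Psi\|^2}\ \ge\ 2\langle\Psi,f_\star\rangle-\|\Psi\|^2.\tag{3.1}$$
All our lower bounds on $\mathcal R_n^*$ come from the next result.

**Proposition 1 (Certificate).** Fix $m,s\ge1$, $\delta\in(0,1)$ and a real homogeneous polynomial $p_0$ of degree $m$ in $s$ variables. Suppose $n\to\infty$ and $n\le R_B^{m-\delta}$. Let $U\in\mathbb R^{d\times s}$ have orthonormal columns, and put
$$p(w)=p_0(U^\top w),\qquad A=\Sigma\Big/\Big(\sum_{j\in B}\sigma_j^2\Big)^{1/2},\qquad \Lambda=1+\sqrt n\,\|AU\|^m .$$
There are $\Psi,\Xi\in L^2$, depending on $X$, with the following properties.

1. $\Psi$ is orthogonal to $\mathcal K(X)$ and to all polynomials of degree less than $m$.
2. $\|\Psi-{:}p{:}+\Xi\|=o_P(\Lambda)$. The function $\Xi$ lies in the $m$-th chaos, depends only on $z_B$, and satisfies
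$$\|\Xi\|^2=m!\sum_ip(AZ_i)^2+o_P(\Lambda^2).$$
In particular, $\|\Psi\|=O_P(\Lambda)$.
3. Suppose the rows of $U$ indexed by $B$ vanish. For deterministic $v$ with $\|v\|\le1$ and $\Lambda\|v_B\|^m\le n^{-\delta}$,
$$\langle\Psi,(v\cdot z)^m\rangle=m!\,p(v)+o_P(1).$$

The idea is that if a complex vector $v$ satisfies $v\cdot v=v\cdot x=0$, then $(x+tv)\cdot(x+tv)$ does not depend on $t$. Derivatives of any order along $v$ ignore the first argument of $g_i$. We deform the operator $p(\partial)$ so that it has this property at every point and also annihilates the $n$ ridge directions. Gaussian integration by parts then produces $\Psi$. Appendix A proves Proposition 1 and Theorem 1.

### 3.1 Attaining the barrier

Consider one pass of SGD with a rescaled polynomial kernel, started at $f_0=0$:
$$k_0(x,x')=\Big(1+\frac{x\cdot x'}{\sqrt{\operatorname{Tr}\Sigma^2}}\Big)^m,\qquad f_t=f_{t-1}+\eta\,\big(y_t-f_{t-1}(x_t)\big)\,k_0(x_t,\cdot).\tag{3.2}$$

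**Theorem 2 (Upper bound).** Let $\Sigma$ be arbitrary, let Assumption 1 hold, and let $n\ge R^m$. Take $\eta=c_mn^{-1/2}(R^m/n)^{1/6}$ for a sufficiently small constant $c_m>0$. Then
$$\mathbb E\|f_n-f_\star\|^2\le\|\Pi_{>m}f_\star\|^2+C_{m,s}\Big(\frac{\sigma_1}{\sigma_s}\Big)^m\big(\|g\|_{L^4}^2+\sigma_\varepsilon^2\big)\Big(\frac{R^m}{n}\Big)^{1/3}.$$

The algorithm uses $\Sigma$ only through the two numbers $\operatorname{Tr}\Sigma^2$ and $R$. For power-law data with $\alpha>1/2$, the bound is uniform in $d$.

### 3.2 What ridge regression can do

**Theorem 3 (Kernel design for KRR).** Fix $1\le m\le D$ and let Assumption 1 hold.

**a)** Consider power-law data with $0<\alpha<1$ and $k(x,x')=\sum_{j\le D}h_j\,(x\cdot x')^j$. The coefficients $h_j\ge0$ and the ridge $\lambda\ge0$ may depend arbitrarily on $d$. If $n=o(d^{m(1-\alpha)})$, then
$$\|\hat f_\lambda-f_\star\|^2\ge\|\Pi_{\ge m}f_\star\|^2-o_P(1).$$

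**b)** Let $\Sigma$ be arbitrary with $\sigma_1/\sigma_s=O(1)$, and let $n/R^m\to\infty$. There is a positive semidefinite kernel
$$k(x,x')=\sum_{j\le m}h_j(\|x\|,\|x'\|)\,(x\cdot x')^j,$$
depending only on $(n,\Sigma,m,D)$, such that for every polynomial $g$ of degree at most $D$ and every $\lambda\in[0,1]$,
$$\|\hat f_\lambda-f_\star\|^2=\|\Pi_{>m}f_\star\|^2+o_P(1).$$

**Remark 2.** Part a) shows that the threshold of Rizzi et al. is optimal within their class of kernels. In part b), the norm assigns each input to one of many classes with widely separated scales. The KRR equations become triangular, and solving them amounts to running (3.2). This kernel is discontinuous and badly conditioned. Its purpose is to show that Theorem 1 cannot be improved by restricting to KRR.

Theorems 2 and 3 are proved in Appendix B.

## 4 Optimal learning curves

We now specialize to power-law data. The proofs are in Appendix C.

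### 4.1 Diverging stable rank

For $\psi>0$ define
$$\mathcal E_m(\psi)=\sup_p\Big\{2\langle{:}p{:},f_\star\rangle-\|{:}p{:}\|^2-\psi\,m!\,\mathbb E\,p(Sz)^2\Big\}.\tag{4.1}$$
The supremum is over real homogeneous polynomials of degree $m$ in finitely many of the variables $w_1,w_2,\dots$, so it does not depend on $d$. Write $c_\beta=\langle f_\star,H_\beta\rangle$ and $S^\beta=\prod_jj^{-\alpha\beta_j}$.

**Theorem 4 (Exact asymptotics).** Let $0<\alpha\le1/2$ and let Assumption 1 hold. If $m\ge1$ and $n/R^m\to\psi\in(0,\infty)$, then in probability
$$\mathcal R_n^*\to\mathcal E_m(\psi)+\|\Pi_{>m}f_\star\|^2 .$$
Moreover,
$$\mathcal E_m(\psi)\le\sum_{|\beta|=m}\frac{c_\beta^2}{1+\psi\,m!\,S^{2\beta}},\tag{4.2}$$
with equality when $\alpha\le1/4$. If $m\ge0$ and $R^m\ll n\ll R^{m+1}$, then $\mathcal R_n^*\to\|\Pi_{>m}f_\star\|^2$.

Together with Theorem 2, this gives the sample complexity of degree $m$ with no logarithmic gap. It is $\Theta(d^{m(1-2\alpha)})$ for $\alpha<1/2$ and $\Theta(\log^md)$ for $\alpha=1/2$.

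**Remark 3 (A transition at $\alpha=1/4$).** Take $f_\star=\mathrm{He}_2(z_1)/\sqrt2$. Off-diagonal monomials decouple in (4.1). For $p=\sum_j\theta_jw_j^2/\sqrt2$, the quadratic part is
$$\sum_j(1+2\psi j^{-4\alpha})\theta_j^2+\psi\Big(\sum_jj^{-2\alpha}\theta_j\Big)^2.$$
The Sherman–Morrison formula gives
$$\mathcal E_2(\psi)=\frac1{1+2\psi}-\frac{\psi}{(1+2\psi)^2}\Big(1+\sum_{j\ge1}\frac{\psi}{j^{4\alpha}+2\psi}\Big)^{-1}.$$
For this target, (4.2) is strict exactly when $\alpha>1/4$.

### 4.2 Bounded stable rank

**Theorem 5 (Dimension-free rate).** Let $\alpha>1/2$, and let Assumption 1 hold with $g$ a polynomial of degree exactly $m\ge1$. If $n\to\infty$ and $n\le d^{m-\delta}$ for some $\delta>0$, then
$$\mathcal R_n^*=n^{-2\alpha+o_P(1)}.$$
With noiseless labels, for every $\epsilon>0$ a least-squares estimator in $\mathcal K(X)$ has risk at most $n^{-2\alpha+\epsilon}$ with probability tending to one.

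## 5 Case study: single-index models

Let $f_\star=g(v\cdot z)$, where $\|v\|=1$, $v_j\propto j^{-\omega}$ and $g=\sum_{k\le m}g_k\mathrm{He}_k/\sqrt{k!}$ with $g_m\ne0$. These are the power-law single-index targets of Rizzi et al., and $\omega$ is their target decay exponent.

**Corollary 1 (Optimal phase diagram).** Consider power-law data and $n\asymp d^\kappa$ with $0<\kappa<m$.

**a)** If $0\le\omega<1/2$, $\alpha\ge0$ and $\kappa\notin\mathbb N$, then $\mathcal R_n^*\to\sum_{k>\kappa}g_k^2$ in probability.

**b)** If $\omega>1/2$, $0<\alpha<1/2$ and $\kappa/(1-2\alpha)\notin\mathbb N$, then $\mathcal R_n^*\to\sum_{k>\kappa/(1-2\alpha)}g_k^2$ in probability.

**c)** If $\omega>1/2$ and $\alpha>1/2$, then $\mathcal R_n^*=n^{-\min(2\omega-1,\,2\alpha)+o_P(1)}$.

The proof is in Appendix D. The table compares this with the ridgeless bias computed by Rizzi et al. Their single-index statements rest on a conjectured Hermite ansatz, which we do not need.

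| Region | KRR (Rizzi et al.) | Best rotation-invariant kernel predictor |
|---|---|---|
| $\omega<\frac12$ | degrees below $\kappa$ | the same |
| $\omega>\frac12$, $\alpha<\frac12$ | degrees below $\frac\kappa{1-\alpha}$ | degrees below $\frac\kappa{1-2\alpha}$ |
| $\omega>\frac12$, $\frac12<\alpha<1$ | degrees below $\frac\kappa{1-\alpha}$ | all degrees, rate $n^{-\min(2\omega-1,2\alpha)}$ |
| $\omega>\frac12$, $\alpha>1$ | rate $n^{-\min(2\omega-1,2\alpha)}$ | the same |

## 6 Conclusion

The limit of rotation-invariant kernel methods on Gaussian data is set by the stable rank. For aligned targets on power-law data, this doubles the anisotropy exponent and moves the boundary between staircase and power-law learning from $\alpha=1$ to $\alpha=1/2$. In the other regions of the phase diagram of Rizzi et al., their thresholds and bias exponents are already optimal.

Two gaps remain. For a general covariance, Theorems 1 and 2 differ by a factor $R^\delta$, which Theorem 4 removes for power laws. Also, our estimators match the location of each transition, but we have not shown that they follow the curve $\mathcal E_m(\psi)$ through it.

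## A Construction of the certificate

We write $Y\prec a$ if $\|Y\|_{L^q}\le C_{q,\epsilon}n^\epsilon a$ for all $q\ge1$ and $\epsilon>0$, uniformly in $d$. The relation is preserved by finite sums, products and maxima over $i\le n$. By hypercontractivity (Appendix E), a Gaussian polynomial $Y$ of bounded degree satisfies $Y\prec\|Y\|_{L^2}$.

### A.1 Differential operators that ignore the norm

For a complex homogeneous polynomial $P$ of degree $k$, let $\|P\|^2=\sum\beta!\,|P_\beta|^2=\|{:}P{:}\|^2$. This is $k!$ times the squared Frobenius norm of the symmetric tensor of $P$. With constants depending only on the degrees,
$$\|PQ\|\le C\|P\|\|Q\|,\quad\|\partial_uP\|\le C\|u\|\|P\|,\quad|P(w)|\le\|P\|\|w\|^k,\quad\sum_j\|\partial_jP\|^2=k\|P\|^2.\tag{A.1}$$
For $A=\operatorname{diag}(a_j)$ put $\Delta_A=\sum_ja_j\partial_j^2$.

Let $\gamma_1,\dots,\gamma_m$ be standard Gaussian vectors, independent of each other and of everything else. For a smooth function $f$ of $z$ with values in a normed space, set
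$$[\![f]\!]=\sum_{I\subset[m]}\Big\|\Big(\prod_{k\in I}\partial_{\gamma_k}\Big)f(z)\Big\|.$$
By Leibniz's rule, $[\![ff']\!]\le C[\![f]\!][\![f']\!]$ for any bounded bilinear product.

**Lemma A.1.** Let $A$ be a positive multiple of $\Sigma$, and put $W_i=AZ_i$. Let $z\mapsto P_z=\sum_{|\beta|=m}P_{z,\beta}w^\beta$ be smooth, with all derivatives of polynomial growth. Put $\Psi_P=\sum_\beta(z-\partial)^\beta P_{z,\beta}$.

**a)** For smooth $f$ with derivatives of polynomial growth, $\mathbb E[\Psi_Pf]=\mathbb E[(P_z(\partial)f)(z)]$. If $P$ does not depend on $z$, then $\Psi_P={:}P{:}$. In general, $\|\Psi_P\|^2\le C_m\mathbb E[\![P]\!]^2$.

**b)** Suppose that for every $z$, with derivatives taken in $w$,
$$\partial_{Az}P_z=0,\qquad\Delta_AP_z=0,\qquad P_z(W_i)=0\quad(i\le n).\tag{A.2}$$
Then $\Psi_P\perp\mathcal K(X)$.

*Proof.* a) The first two claims are Gaussian integration by parts and the definition of the Hermite polynomials. If $T(z)$ is the tensor of $P_z$, then $\Psi_P=(\nabla^m)^*T$. The operator $\nabla^m$ maps chaos $l+m$ into tensor-valued chaos $l$ and multiplies squared norms by $(l+m)!/l!$. Hence
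$$\|\Psi_P\|^2\le\sum_l\frac{(l+m)!}{l!}\|\Pi_lT\|^2\le C_m\big(\|T\|^2+\|\nabla^mT\|^2\big).$$
Finally, $\|\nabla^mT\|^2=\mathbb E\|\partial_{\gamma_1}\cdots\partial_{\gamma_m}T\|_F^2$.

b) The space $C_c^\infty(\mathbb R^2)$ is dense in $L^2$ of every probability measure on $\mathbb R^2$. It therefore suffices to treat $f(z)=g(z^\top Az,W_i\cdot z)$ with $g\in C_c^\infty$. Since
$$f(z+h)=g\big(z^\top Az+2Az\cdot h+h^\top Ah,\ W_i\cdot z+W_i\cdot h\big),$$
the degree-$m$ Taylor term in $h$ has the form
$$c\,(W_i\cdot h)^m+(Az\cdot h)\,r_1(h)+(h^\top Ah)\,r_2(h)$$
for polynomials $r_1,r_2$. The number $(P_z(\partial)f)(z)$ is the pairing of this term with $P_z$ under $[P,r]=\sum\beta!\,P_\beta r_\beta$. In this pairing, multiplication by $h_j$ is adjoint to $\partial_j$. The result is
$$c\,m!\,P_z(W_i)+[\partial_{Az}P_z,r_1]+[\Delta_AP_z,r_2]=0.\qquad\square$$

Call $\sum_{j\in F}a_j^2$ the *weight* of a set of coordinates $F$.

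**Lemma A.2 (Removing the trace).** Let $A$ be positive and diagonal, and let $F'$ have weight $\mu'>0$. With independent random signs $\epsilon_j$, put
$$\xi=\frac1{\sqrt{\mu'}}\sum_{j\in F'}\epsilon_j\sqrt{a_j}\,e_j,\qquad q_l(w)=\frac{\mathbb E_\epsilon(\xi\cdot w)^{2l}}{(2l)!}.$$
Then $\|q_l\|\le C_l\mu'^{-l/2}$. If $p$ is homogeneous and does not involve the coordinates in $F'$, then
$$\tilde p=\sum_{l\ge0}(-1)^lq_l\,\Delta_A^lp$$
satisfies $\Delta_A\tilde p=0$.

*Proof.* Since $\xi^\top A\xi=1$, we have $\Delta_Aq_l=q_{l-1}$. The two factors in each term involve disjoint variables, so $\Delta_A\tilde p$ telescopes to zero.

The coefficients of $q_l$ are nonnegative and can only increase when the signs are replaced by standard Gaussians. That replacement gives a constant multiple of $(\sum_{F'}a_jw_j^2/\mu')^l$. Now use $\|\sum_{F'}a_jw_j^2\|^2=2\mu'$ and (A.1). $\square$

### A.2 Proof of Proposition 1

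Let $b=\max_{j\in B}a_j=R_B^{-1/2}$, $\theta=\|AU\|$ and $\tau=n^{-1/(2m)}+n^{1/(2m)}b$. The hypothesis gives $nb^{2m}\le n^{-\delta/m}$, so $\tau\le2n^{-c}$ for a constant $c>0$. For $1\le l\le m$,
$$b\le\tau,\qquad\sqrt n\,b^m\le\tau,\qquad\theta^l\le\tau\Lambda,\qquad\sqrt n\,b^l\theta^{m-l}\le\tau\Lambda.\tag{A.3}$$
The last two follow from $\theta\le n^{-1/(2m)}\Lambda^{1/m}$.

**Step 1: spare coordinates.** Let $\mu=1/\log n$, so that $b^2=o(\mu)$. Within each dyadic range $2^{-k-1}b<a_j\le2^{-k}b$, pair up the indices of $B$, leaving at most one unpaired. The unpaired indices have total weight at most $2b^2$.

Collect the pairs greedily into disjoint groups of weight between $\mu$ and $2\mu$. For large $d$ there are at least $1/(4\mu)$ groups. Since $\|U\|_F^2=s$, there are two groups $F,F'$ on which the rows of $U$ have total squared norm $O(\mu)$.

Set these rows of $U$ to zero. This changes ${:}p{:}$ by $o(1)$ and the vector $(p(AZ_i))_{i\le n}$ by $O_P(\sqrt n\,b\,\theta^{m-1})=o_P(\Lambda)$. It preserves $\|U\|\le1$ and $\|AU\|\le\theta$, and it changes nothing in the situation of claim 3.

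Put $B_0=B\setminus(F\cup F')$, and multiply $A$ by a factor $1+o(1)$ so that $B_0$ has weight one. It suffices to prove the proposition after these two changes, and (A.3) continues to hold up to constants. From now on $W_i=AZ_i$ and $u=Az$.

**Step 2: the trace condition.** Let $\tilde p$ be given by Lemma A.2 with the set $F'$. Since $\|U^\top AU\|\le\theta$, we have $\Delta_A^lp=p_l(U^\top w)$, where $p_l$ is homogeneous of degree $m-2l$ with coefficients $O(\theta^l)$. Also $\|q_l\|\prec1$, and $\|A\xi\|^2\le b$ for every choice of signs.

**Step 3: the radial condition.** For each pair $(j,j')$ in $F$, ordered so that $a_j\ge a_{j'}$, put
$$\zeta^0_j=a_jz_j,\qquad\zeta^0_{j'}=\mathrm i\sqrt{a_j/a_{j'}}\;a_jz_j.$$
Let $\zeta^0$ vanish outside $F$. Then $\zeta^0\cdot A\zeta^0=0$. Define
$$N=\zeta^0\cdot u=\sum_{(j,j')}\Big(a_j^2z_j^2+\mathrm i\,a_j\sqrt{a_ja_{j'}}\,z_jz_{j'}\Big),\qquad\bar N=\mathbb EN\ge\mu/2.$$
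Where $N\ne0$, let $\zeta=\zeta^0/N$, so that $\zeta\cdot u=1$ and $\zeta\cdot A\zeta=0$. For a homogeneous polynomial $Q$, set
$$(\mathcal JQ)(w)=Q\big(w-(\zeta\cdot w)u\big)=\sum_{k\ge0}\frac{(-1)^k}{k!}(\zeta\cdot w)^k\,\partial_u^kQ(w).\tag{A.4}$$
Then $\partial_u\mathcal JQ=0$. With $L=I-u\zeta^\top$, we also have
$$\Delta_A\mathcal JQ(w)=\operatorname{Tr}\big[LAL^\top\nabla^2Q(Lw)\big],\qquad LAL^\top=A-u(A\zeta)^\top-(A\zeta)u^\top.$$
The vector $A\zeta$ is supported in $F$. So if $Q$ does not involve $F$ and $\Delta_AQ=0$, then $\Delta_A\mathcal JQ=0$.

**Step 4: vanishing at the training points.** Let $\Phi_k(w)$ be the vector of products $w_{j_1}\cdots w_{j_k}$ over ordered $k$-tuples of distinct indices in $B_0$. Let $\boldsymbol\Phi_k$ be the matrix with rows $\Phi_k(W_i)$. Lemma E.2 gives
$$\|\boldsymbol\Phi_k\|\prec1+\sqrt n\,b^k\quad(0\le k\le m),\qquad\|\boldsymbol\Phi_m\boldsymbol\Phi_m^\top-I\|\prec\tau.\tag{A.5}$$
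For $c\in\mathbb C^n$ put $Q_c(w)=\sum_jc_j\,\Phi_m(W_j)\cdot\Phi_m(w)$. This polynomial is multilinear, so $\Delta_AQ_c=0$. Its norm is $\|Q_c\|^2=m!\,\|\boldsymbol\Phi_m^\top c\|^2$.

With $t_i=\zeta\cdot W_i$, define a matrix and two vectors by
$$G_{ij}=\Phi_m(W_i-t_iu)\cdot\Phi_m(W_j),\qquad\pi_i=\tilde p(W_i-t_iu),\qquad\pi_i^0=p(W_i).$$
Where $G$ is invertible, let $c=G^{-1}\pi$. By Steps 2 and 3, $\mathcal J(\tilde p-Q_c)$ satisfies all three conditions in (A.2).

To define it for every $z$, fix an integer $q\ge1$ with $n\tau^{2q}\le\tau$ for large $d$. Fix a smooth function $\phi$ with $\phi(0)=1$ that vanishes on $[8^{-q},\infty)$. Put
$$Y=|N/\bar N-1|^2+\operatorname{Tr}\big[\big((G-I)(G-I)^*\big)^q\big],\qquad\chi=\phi(Y),$$
with $\chi=0$ where $N=0$. On the support of $\chi$, both $|N/\bar N-1|$ and $\|G-I\|$ are at most $8^{-1/2}$. For every fixed $X$, the field
$$P_z=\chi\,\mathcal J(\tilde p-Q_c),$$
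extended by zero, is therefore smooth with derivatives of polynomial growth, and it satisfies (A.2). Set
$$\Psi=\operatorname{Re}\Psi_P,\qquad\Xi={:}Q_{\pi^0}{:}\,.$$
Lemma A.1 gives claim 1.

**Step 5: estimates.** Moments are now taken over $X$, $z$ and the $\gamma_k$. Computing second moments, and using $1/\mu\prec1$, gives
$$[\![N/\bar N-1]\!]\prec b,\qquad[\![u_B]\!]\prec1,\qquad[\![U^\top u]\!]+\|U^\top W_i\|\prec\theta,\qquad[\![\xi\cdot u]\!]+|\xi\cdot W_i|\prec\sqrt b.$$
The last bound is uniform in the signs. Similarly, $[\![\zeta^0]\!]\prec1$ and $[\![\zeta^0\cdot W_i]\!]\prec b$.

In (a)–(d) below, all quantities are multiplied by the indicator of $\Omega=\{|N/\bar N-1|\le1/2\}$. There $[\![1/N]\!]\prec1$, so $[\![\zeta]\!]\prec1$ and $[\![t_i]\!]\prec b$. By (A.1) and (A.4), there is $\Gamma\prec1$ such that
$$[\![\mathcal JQ]\!]\le\Gamma\,[\![Q]\!]\tag{A.6}$$
for every $Q$ of degree at most $m$ that involves only $w_B$. Here $Q$ may depend on $z$.

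(a) We have
$$\mathcal J\tilde p=\sum_l(-1)^l(\mathcal Jq_l)\;p_l\big(U^\top w-(\zeta\cdot w)U^\top u\big).$$
In $[\![\cdot]\!]$, the term $l=0$ differs from $p$ by $\prec\theta+\theta^m$, and each term $l\ge1$ is $\prec\theta^l(1+\theta)^{m-2l}$. By (A.3), $[\![\mathcal J\tilde p-p]\!]\prec\tau\Lambda$.

(b) The definition of $q_l$ gives $[\![q_l(W_i-t_iu)]\!]\prec b^l$. Hence
$$[\![\pi_i-\pi_i^0]\!]\prec b\,\theta^m+\sum_{1\le l\le m/2}b^l\theta^{m-l}.$$
Multiplying by $\sqrt n$ and using (A.3), we get $[\![\pi-\pi^0]\!]\prec\tau\Lambda$. Also $\|\pi^0\|\prec\Lambda$.

(c) Expand each product in $\Phi_m(W_i-t_iu)$. The matrix with these rows is $\boldsymbol\Phi_m$ plus $2^m-1$ further terms. Each is obtained, by permuting and deleting columns, from
$$\operatorname{diag}(-t_i)^k\big(\boldsymbol\Phi_{m-k}\otimes(u_{B_0}^\top)^{\otimes k}\big)$$
for some $k\ge1$. By (A.5), such a term is $\prec b^k(1+\sqrt n\,b^{m-k})\prec\tau$ in $[\![\cdot]\!]$. Therefore $[\![G-I]\!]\prec\tau$.

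(d) The polynomial $Q^0=Q_{\pi^0}$ does not depend on $z$, and $\|Q^0\|\prec\Lambda$. Conditionally on $X$,
$$\mathbb E\|\partial_uQ^0\|^2=\sum_{j\in B_0}a_j^2\|\partial_jQ^0\|^2\le mb^2\|Q^0\|^2.$$
Since $\partial_uQ^0$ is linear in $z$, this gives $[\![\partial_uQ^0]\!]\prec b\Lambda$. By (A.4), $[\![\mathcal JQ^0-Q^0]\!]\prec\tau\Lambda$.

We now bound the cutoff. On $\Omega$, (c) gives $[\![Y]\!]\prec b^2+n\tau^{2q}\prec\tau$, so $[\![\chi-1]\!]\prec\tau$ by the chain rule. Outside $\Omega$, we have $[\![\chi-1]\!]=1\le2|N/\bar N-1|$. Thus $[\![\chi-1]\!]\prec\tau$ everywhere.

On the support of $\chi$, we have $\|G^{-1}\|\le2$, and differentiating the inverse gives $[\![G^{-1}]\!]\prec1$. The identity
$$c-\pi^0=G^{-1}\big(\pi-\pi^0-(G-I)\pi^0\big)$$
then yields $[\![c-\pi^0]\!]\prec\tau\Lambda$ there. Finally,
$$P_z-(p-Q^0)=(\chi-1)(p-Q^0)+\chi\big\{(\mathcal J\tilde p-p)-(\mathcal JQ^0-Q^0)-\mathcal JQ_{c-\pi^0}\big\}.$$
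By (a), (d), (A.5) and (A.6), this is $\prec\tau\Lambda$ in $[\![\cdot]\!]$. Lemma A.1a and Markov's inequality give $\|\Psi-{:}p{:}+\Xi\|=o_P(\Lambda)$. By (A.5), $\|\Xi\|^2=(1+o_P(1))\,m!\,\|\pi^0\|^2$, and $\mathbb E\|\pi^0\|^2\le Cn\theta^{2m}$. This proves claim 2.

**Step 6: claim 3.** Let $\varrho=\|v_B\|$ and $v'=v-(\zeta\cdot v)u$. By Lemma A.1a,
$$\langle\Psi,(v\cdot z)^m\rangle=m!\operatorname{Re}\mathbb E_z\big[\chi\,\big(\tilde p(v')-Q_c(v')\big)\big].$$
On the support of $\chi$, we have $\|v'_B\|\prec\varrho$ and $\|U^\top(v'-v)\|\prec\theta\varrho$. The hypothesis gives $(1+\theta)\varrho\le C\Lambda^{1/m}\varrho\le Cn^{-\delta/m}$. Hence
$$|\tilde p(v')-p(v)|\prec\theta\varrho+\sum_{1\le l\le m/2}(\theta\varrho^2)^l\prec n^{-\delta/m},\qquad|Q_c(v')|\prec\Lambda\varrho^m\le n^{-\delta}.$$
Together with $\chi-1\prec\tau$, this proves the claim. $\square$

### A.3 Proof of Theorem 1

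Adding samples can only decrease $\mathcal R_n^*$, so we may take $n=\lfloor R_B^{m-\delta}\rfloor$. Fix $M\ge m$. For each $k\in[m,M]$, apply Proposition 1 in degree $k$ to the polynomial with ${:}p{:}=\Pi_kf_\star$.

Since $U$ is supported in $B$, we have $n\|AU\|^{2k}\le nR_B^{-k}\to0$. Thus $\Lambda\to1$ and $\|\Xi\|=o_P(1)$, and the certificate equals $\Pi_kf_\star+o_P(1)$ in $L^2$. Insert the sum of these certificates in (3.1), and then let $M\to\infty$. $\square$

## B Stochastic gradient descent and ridge regression

### B.1 Proof of Theorem 2

We use the usual bias–variance recursion (see Dieuleveut and Bach, 2016), measured in $L^2$. Let $T$ be the integral operator of $k_0$. Put $h=\Pi_{\le m}f_\star$, $e_t=h-f_t$ and $V=\|g\|_{L^4}^2+\sigma_\varepsilon^2$. Since $T(f_\star-h)=0$,
$$e_t=(I-\eta T)e_{t-1}-\eta\,\xi_t,$$
where $\xi_t$ is $(y_t-f_{t-1}(x_t))k_0(x_t,\cdot)$ minus its conditional mean given the past.

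We have $\mathbb E(x\cdot x')^2=\operatorname{Tr}\Sigma^2$, so hypercontractivity gives $\mathbb Ek_0(x,x')^4\le C$. This has two consequences. First, $0\preceq\eta T\preceq I$ when $c_m$ is small. Second, by Cauchy–Schwarz and hypercontractivity for $h$ and $e_{t-1}$,
$$\mathbb E\big[\|\xi_t\|^2\mid\text{past}\big]\le C\big(\|f_\star-f_{t-1}\|_{L^4}^2+\sigma_\varepsilon^2\big)\le C\big(V+\|e_{t-1}\|^2\big).$$
Hence $\mathbb E\|e_t\|^2\le(1+C\eta^2)\mathbb E\|e_{t-1}\|^2+C\eta^2V$. Since $\eta^2n\le1$, it follows that $\mathbb E\|e_t\|^2\le CV$ for $t\le n$. Unrolling the recursion, and using the orthogonality of martingale differences, gives
$$\mathbb E\|e_t\|^2\le\|(I-\eta T)^th\|^2+C\eta^2tV\le\frac{\|h\|_{\mathcal H}^2}{\eta t}+C\eta^2tV,$$
where $\|h\|_{\mathcal H}^2=\langle h,T^{-1}h\rangle$ is the squared RKHS norm.

Put $a_j=\sigma_j/\sqrt{\operatorname{Tr}\Sigma^2}\le1$. Then $k_0=\sum_{|\beta|\le m}C_\beta\,a^\beta z^\beta z'^\beta$ with multinomial coefficients $C_\beta\ge1$. Writing $h=\sum h_\beta z^\beta$,
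$$\|h\|_{\mathcal H}^2=\sum_\beta\frac{h_\beta^2}{C_\beta a^\beta}\le C_{m,s}\,V a_s^{-m}=C_{m,s}\,V\,(\sigma_1/\sigma_s)^mR^{m/2}.$$
With the stated $\eta$, for $1\le t\le n$,
$$\mathbb E\|f_t-h\|^2\le C_{m,s}V\min\Big\{1,\ \Big(\frac{\sigma_1}{\sigma_s}\Big)^m\,\frac nt\,\Big(\frac{R^m}n\Big)^{1/3}\Big\}.\tag{B.1}$$
Take $t=n$, and note that $f_n-h\perp\Pi_{>m}f_\star$. $\square$

### B.2 Proof of Theorem 3a

Let $H=\sum_{j\ge m}h_j$. If $H=0$, the predictor has degree less than $m$ and the claim is immediate.

Otherwise let $B_0=\{j>d/2\}$, so that $\varrho=\sum_{j\in B_0}\sigma_j$ is bounded below. Apply Lemma E.2 to the vectors $x_i/\sqrt\varrho$, with $b\asymp d^{-1/2}$. For $m\le k\le D$,
$$\big((x_i\cdot x_j)^k\big)_{ij}\succeq\varrho^k\,\boldsymbol\Phi_k\boldsymbol\Phi_k^\top=\varrho^k\big(I+o_P(1)\big).$$
So $K\succeq cHI$ with probability tending to one, and $\|(K+\lambda I)^{-1}y\|=O_P(\sqrt n/H)$.

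Fix $\beta$ supported in $[s]$ with $|\beta|\ge m$. Integration by parts gives
$$\langle k(x_i,\cdot),H_\beta\rangle=\frac{(\Sigma Z_i)^\beta}{\sqrt{\beta!}}\sum_{j\ge|\beta|}\frac{h_j\,j!}{(j-|\beta|)!}\,\mathbb E_z(\Sigma Z_i\cdot z)^{j-|\beta|}.$$
This has second moment at most $CH^2\sigma_1^{2m}$. By Cauchy–Schwarz, $\langle\hat f_\lambda,H_\beta\rangle=O_P(n\sigma_1^m)=o_P(1)$. Bessel's inequality over increasing finite sets of such $\beta$ finishes the proof. $\square$

### B.3 Proof of Theorem 3b

**The kernel.** Let $L=n^3$. The vector measure
$$E\mapsto\big(\mathbb E[z^\beta\mathbf 1\{\|x\|\in E\}]\big)_{|\beta|\le4D}$$
is atomless. By Lyapunov's theorem, $[0,\infty)$ splits into $L$ Borel sets that each carry exactly a fraction $1/L$ of it. Let $\ell(x)\in[L]$ index the set containing $\|x\|$. Then $\ell(x)$ is uniform, and conditionally on $\ell(x)$ the input has the Gaussian moments up to degree $4D$.

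For $\rho\ge L^4$, define $C_{ll}=\rho^{l-1/4}$, and $C_{ll'}=\rho^{\min(l,l')}$ for $l\ne l'$. After normalizing the diagonal to one, the off-diagonal entries are at most $\rho^{-1/4}\le1/L$. Hence $C\succeq0$, and
$$k(x,x')=\eta\,C_{\ell(x)\ell(x')}\,k_0(x,x')+\rho^{\ell(x)}\mathbf 1\{\ell(x)=\ell(x')\}$$
is a positive semidefinite kernel of the required form. Here $\eta$ and $k_0$ are as in Theorem 2.

**The limit $\rho\to\infty$.** With probability at least $1-1/n$, the classes $\ell_i=\ell(x_i)$ are distinct. On this event, order the sample so that they increase. The entry $(K+\lambda I)_{ij}\rho^{-\ell_j}$ converges to $\eta k_0(x_i,x_j)$ if $j<i$, to $1$ if $j=i$, and to $0$ if $j>i$.

The rescaled KRR coefficients $\rho^{\ell_i}[(K+\lambda I)^{-1}y]_i$ therefore converge to the solution of
$$r_i=y_i-\eta\sum_{j<i}k_0(x_i,x_j)\,r_j.$$
These are the residuals $r_i=y_i-f_{i-1}(x_i)$ of (3.2). The predictor converges to
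$$f_\infty(x)=f_{t(x)}(x)+\sum_jr_j\mathbf 1\{\ell(x)=\ell_j\},\qquad t(x)=\#\{j:\ell_j<\ell(x)\}.$$
For fixed $X$, this is convergence of linear maps $y\mapsto\hat f_\lambda$ into a finite-dimensional subspace of $L^2$, uniformly in $\lambda\in[0,1]$. We can thus fix $\rho$, independently of the target, so that with probability at least $1-2/n$ we have $\|\hat f_\lambda-f_\infty\|\le\|y\|/n$ for all $y$ and $\lambda$. Since $\|y\|=O_P(\sqrt n)$, this difference is $o_P(1)$.

**The risk.** Condition on distinct classes $\ell_1,\dots,\ell_n$. The ordered samples are independent. The conditional mean of an SGD update and its second moment involve only input moments of degree at most $2D+2m\le4D$, which are Gaussian. So (B.1) still holds, and $\mathbb Er_j^2\le CV$. The second term of $f_\infty$ then has expected squared norm at most $CVn/L$.

Let $t_l$ be the value of $t(x)$ on class $l$. Moment matching gives
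$$\mathbb E_x\big(f_{t(x)}(x)-h(x)\big)^2=\frac1L\sum_l\|f_{t_l}-h\|^2.$$
By exchangeability of the training inputs and a fresh input, $\mathbb P(t(x)\le\epsilon n)\le\epsilon+o(1)$. By (B.1), the expectation of the last display on the event of distinct classes is at most
$$CV\big(\epsilon+o(1)+\epsilon^{-1}(R^m/n)^{1/3}\big).$$
Letting $\epsilon\to0$ shows that $\|\hat f_\lambda-\Pi_{\le m}f_\star\|=o_P(1)$. $\square$

## C Optimal learning curves

In degree $k$, put $\varphi_w={:}(w\cdot z)^k{:}/\sqrt{k!}$. This is a polynomial in $w\cdot z$, so it belongs to $\mathcal K(X)$ whenever $w\propto\Sigma Z_i$. It satisfies
$$\|\varphi_w\|=\|w\|^k,\qquad\langle\varphi_w,{:}p{:}\rangle=\sqrt{k!}\,p(w).$$
If ${:}p{:}=\sum\theta_\beta H_\beta$, the top chaos of $p(Sz)$ is $\sum\theta_\beta S^\beta H_\beta$. Hence
$$\mathbb E\,p(Sz)^2\ge\sum_\beta\theta_\beta^2S^{2\beta}.\tag{C.1}$$

### C.1 Proof of Theorem 4

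**The function $\mathcal E_m$.** Inserting (C.1) in (4.1) and maximizing gives (4.2).

Now let $\alpha\le1/4$, and let $p$ be the maximizer in that computation. It involves only the first $s$ variables. Apply Lemma A.2 with $A=S^2$ and $F'=\{s+1,\dots,L\}$. The weight $\sum_{F'}j^{-4\alpha}$ diverges with $L$, so $\|\tilde p-p\|\to0$. The polynomial $\tilde p(Sz)$ is homogeneous and harmonic, so it lies in the $m$-th chaos. Thus (C.1) is an equality for $\tilde p$, and letting $L\to\infty$ gives equality in (4.2).

As a finite supremum of affine functions, $\mathcal E_m$ is convex and hence continuous on $(0,\infty)$. It tends to $0$ at infinity by (4.2). It tends to $\|\Pi_mf_\star\|^2$ at zero, as one sees by taking ${:}p{:}=\Pi_mf_\star$.

**Lower bound.** Let $B=\{j>R\}$. Since $\sum_{j\le R}j^{-2\alpha}=o(R)$, we have $R_B\sim R^{1+2\alpha}$ and $A=(1+o(1))S/\sqrt R$. Proposition 1 therefore applies in every degree $k\ge m$, with $\Lambda=O(1)$, to polynomials in a fixed number of leading coordinates.

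Take any $p$ as in (4.1) in degree $m$, and take ${:}p_k{:}=\Pi_kf_\star$ for $m<k\le M$. By the law of large numbers, $\|\Xi_m\|^2\to\psi\,m!\,\mathbb Ep(Sz)^2$, while $\|\Xi_k\|\to0$ for $k>m$. For large $d$, the function $\Xi_m$ is centred and involves none of the coordinates that occur in $f_\star$ or $p$. Inserting the sum of the certificates in (3.1) gives
$$\mathcal R_n^*\ge2\langle{:}p{:},f_\star\rangle-\|{:}p{:}\|^2-\psi\,m!\,\mathbb Ep(Sz)^2+\sum_{m<k\le M}\|\Pi_kf_\star\|^2-o_P(1).$$
Now optimize over $p$ and $M$.

**Upper bound.** We use Maurey's sampling argument (Pisier, 1981). Constants lie in $\mathcal K(X)$, so fix $1\le k\le m$. Let $W_i=SZ_i/\sqrt R$, and on the $k$-th chaos put
$$M_k=\mathbb E[\varphi_{W_1}\otimes\varphi_{W_1}],\qquad h=(I+nM_k)^{-1}\Pi_kf_\star,\qquad\hat f_k=\sum_i\langle h,\varphi_{W_i}\rangle\varphi_{W_i}.$$
Then $\mathbb E\hat f_k=\Pi_kf_\star-h$, so
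$$\mathbb E\|\hat f_k-\Pi_kf_\star\|^2\le\|h\|^2+n\,\mathbb E\big[\langle h,\varphi_{W_1}\rangle^2\|W_1\|^{2k}\big].$$
Since $R\to\infty$, we have $\|W_1\|^{2k}\to1$ in $L^2$. By hypercontractivity, the right side equals
$$(1+o(1))\,\langle h,(I+nM_k)h\rangle=(1+o(1))\,\langle\Pi_kf_\star,(I+nM_k)^{-1}\Pi_kf_\star\rangle.$$
The last inner product is the supremum (4.1) in degree $k$, at $\psi=n/R^k$, restricted to $d$ variables. It is therefore at most $\mathcal E_k(n/R^k)$. This tends to $0$ for $k<m$ and to $\mathcal E_m(\psi)$ for $k=m$.

Hence $\limsup\mathbb E\mathcal R_n^*\le\mathcal E_m(\psi)+\|\Pi_{>m}f_\star\|^2$. Since $\mathcal R_n^*\ge0$, this and the lower bound give convergence in probability. The last claim of the theorem follows from monotonicity in $n$ and the limits of $\mathcal E_m$ and $\mathcal E_{m+1}$. $\square$

### C.2 Proof of Theorem 5

**Lower bound.** For small $\epsilon>0$, let
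$$J=\lceil n^{1/(m-2\epsilon)}\rceil,\qquad B=\{J,\dots,2J\}.\tag{C.2}$$
For large $d$ we have $s<J$, $2J\le d$ and $R_B\asymp J$, so $n\le R_B^{m-\epsilon}$. Let $U$ consist of the first $s$ coordinate vectors, and take ${:}p{:}=\Pi_mf_\star$. Then $\|AU\|\asymp J^{\alpha-1/2}$, and so
$$\Lambda\le CJ^{m\alpha}=n^{\alpha+O(\epsilon)}.$$
By polarization, the top-degree part of $f_\star$ is a fixed linear combination of powers $(v\cdot z)^m$ with $v$ supported in $[s]$. Claims 1 and 3 of Proposition 1 give
$$\langle\Psi,f_\star\rangle\to\langle{:}p{:},f_\star\rangle=\|\Pi_mf_\star\|^2>0,$$
and claim 2 gives $\|\Psi\|=O_P(\Lambda)$. By (3.1), $\mathcal R_n^*\ge n^{-2\alpha-O(\epsilon)}$ with probability tending to one.

**Upper bound.** We follow the regularized projection argument of Bach (2017). Use only the first $n_0=\lfloor n^{1-\epsilon}\rfloor$ inputs, and set $W_i=SZ_i$. In degree $1\le k\le m$, let $M=\mathbb E[\varphi_{W_1}\otimes\varphi_{W_1}]$, and let $\hat M$ be its empirical version. In the Hermite basis, $M_{\beta\beta}\le CS^{2\beta}$, and $M\succeq\operatorname{diag}(S^{2\beta})$ by (C.1).

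Let $\gamma=(1+\epsilon)/(2\alpha)<1$ and $\nu=n_0^{-(1-\epsilon)/\gamma}=n^{-2\alpha+O(\epsilon)}$. Then
$$\operatorname{Tr}M(M+\nu)^{-1}\le\sum_\beta\min(1,M_{\beta\beta}/\nu)\le C\nu^{-\gamma}\Big(\sum_jj^{-2\alpha\gamma}\Big)^k\le Cn_0^{1-\epsilon}.$$
Apply Lemma E.1 to the features $(M+\nu)^{-1/2}\varphi_{W_i}$. It shows that $\hat M+\nu\succeq\frac12(M+\nu)$ with probability tending to one. The projection onto $\ker\hat M$ is dominated by $\nu(\hat M+\nu)^{-1}$. For any target, therefore,
$$\operatorname{dist}\big(\Pi_kf_\star,\operatorname{span}\{\varphi_{W_i}\}\big)^2\le2\nu\langle\Pi_kf_\star,(M+\nu)^{-1}\Pi_kf_\star\rangle\le2\sum_{|\beta|=k}c_\beta^2\min\Big(1,\frac\nu{S^{2\beta}}\Big).\tag{C.3}$$
For an aligned polynomial target, this is $O(\nu)$.

**The estimator.** Let $\mathcal V\subset\mathcal K(X)$ be spanned by $(x_i\cdot x)^k$ for $i\le n_0$ and $0\le k\le m$. It contains all the $\varphi_{W_i}$ above. Fit $\hat f\in\mathcal V$ by least squares on the other $n-n_0$ samples.

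Condition on the first $n_0$ inputs, and apply Lemma E.1 to an orthonormal basis of $\mathcal V+\mathbb Rf_\star$, a space of dimension $O(n^{1-\epsilon})$. With probability tending to one, the empirical squared norm on this space lies between $1/2$ and $3/2$ times the true one. With noiseless labels, it follows that $\|\hat f-f_\star\|^2\le3\operatorname{dist}(f_\star,\mathcal V)^2=O(\nu)$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

## D Single-index models

We prove Corollary 1. The quantity $\sqrt{\mathcal R_n^*}$ is $1$-Lipschitz in $f_\star$. Also, $\|g(v\cdot z)-g(v'\cdot z)\|\le C\|v-v'\|$ for unit vectors $v,v'$.

**a)** Let $B=\{j\ge d^{1-\epsilon}\}$. Then $\|v_B\|\to1$ and $R_B\ge cd^{1-2\alpha\epsilon}$. For small $\epsilon$, Theorem 1 applies in degree $\lfloor\kappa\rfloor+1$ with $U=v_B/\|v_B\|$, and gives the lower bound.

Conversely, for $k<\kappa$ and large $d$, the sample size exceeds the dimension of the space of homogeneous polynomials of degree $k$. The powers $(x_i\cdot x)^k$ then span this space almost surely, which gives the upper bound.

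**b)** Truncate $v$ to its first $s$ coordinates and normalize. The resulting vector does not depend on $d$, and it approaches $v$ uniformly in $d$ as $s\to\infty$. Apply the last claim of Theorem 4.

**c)** We have $c_\beta^2\le C\prod_jj^{-2\omega\beta_j}$. Take $0<\gamma'<\min\{1,(2\omega-1)/(2\alpha)\}$. The inequality $\min(1,x)\le x^{\gamma'}$ bounds (C.3) by $C\nu^{\gamma'}$, which gives the upper bound.

For the lower bound, take $B$ as in (C.2). Then
$$\|v_B\|^{2m}\asymp J^{-m(2\omega-1)}=n^{-(2\omega-1)-O(\epsilon)}.$$
Apply Proposition 1 in $\mathbb R^B$, to the restricted inputs $X_B$, with $U=v_B/\|v_B\|$ and $p_0(t)=t^m$. This gives a certificate $\Psi(z_B)=\mathrm{He}_m(U^\top z_B)+o_P(1)$.

For almost every value of $z_{B^c}$, an element of $\mathcal K(X)$ restricts to an element of $\mathcal K(X_B)$. Hence $\Psi\perp\mathcal K(X)$. Likewise, $f_\star$ restricts to $g_m\|v_B\|^m\mathrm{He}_m(U^\top z_B)/\sqrt{m!}$ plus a polynomial of lower degree, and $\Psi$ is orthogonal to the latter. By (3.1),
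$$\mathcal R_n^*\ge(1-o_P(1))\,g_m^2\|v_B\|^{2m}.$$
This settles the case $\omega\le\alpha+1/2$.

If $\omega>\alpha+1/2$, apply Proposition 1 in $\mathbb R^d$ with the same $B$, with $U=e_1$ and with $p=w_1^m$. Now
$$\Lambda\|v_B\|^m\le CJ^{-m(\omega-\alpha-1/2)},$$
so claim 3 applies with a small $\delta$. It gives $\langle\Psi,f_\star\rangle=g_m\sqrt{m!}\,v_1^m+o_P(1)$, and $v_1$ is bounded below. As in Appendix C.2, $\mathcal R_n^*\ge n^{-2\alpha-O(\epsilon)}$ with probability tending to one. $\square$

## E Technical lemmas

We use three classical results.

- **Hypercontractivity** (Janson, 1997, Chapter 5). A Hilbert-space-valued polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$.
- **Noncommutative Khintchine inequality** (Lust-Piquard, 1986). For symmetric matrices $H_i$, independent signs $\epsilon_i$ and $q\ge2$,
$$\Big(\mathbb E\Big\|\sum\epsilon_iH_i\Big\|_{S_q}^q\Big)^{1/q}\le C_q\Big\|\Big(\sum H_i^2\Big)^{1/2}\Big\|_{S_q},$$
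where $S_q$ is the Schatten norm.
- **Lyapunov's theorem** (Lyapunov, 1940). The range of a finite atomless measure with values in $\mathbb R^k$ is convex.

The next lemma combines the argument of Rudelson (1999) with decoupling, as in Vershynin (2012).

**Lemma E.1.** Let $\varphi$ be a polynomial map of bounded degree into a Euclidean space. Let $M=\mathbb E[\varphi(z)\varphi(z)^\top]$, and let $\boldsymbol\Phi$ have rows $\varphi(Z_1),\dots,\varphi(Z_n)$. Then
$$\|\boldsymbol\Phi^\top\boldsymbol\Phi-nM\|\prec\operatorname{Tr}M+\sqrt{n\|M\|\operatorname{Tr}M},\qquad\|\boldsymbol\Phi\|^2\prec\operatorname{Tr}M+n\|M\|.$$
The off-diagonal part of $\boldsymbol\Phi\boldsymbol\Phi^\top$ has norm $\prec\sqrt{n\|M\|(\operatorname{Tr}M+n\|M\|)}$. The implied constants depend on $\varphi$ only through its degree.

*Proof.* Let $E$ be the $L^q$ norm of the first quantity. Symmetrize, and apply the Khintchine inequality to $H_i=\varphi(Z_i)\varphi(Z_i)^\top$. The matrix $\sum H_i^2$ has rank at most $n$ and norm at most $\max_i\|\varphi(Z_i)\|^2\|\boldsymbol\Phi\|^2$. By Cauchy–Schwarz and hypercontractivity,
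$$E\le C_qn^{3/(2q)}\sqrt{\operatorname{Tr}M}\,\sqrt{E+n\|M\|}.$$
Solving for $E$, with $q$ arbitrarily large, gives the first two bounds.

The off-diagonal part is four times the average of the blocks $\boldsymbol\Phi_I\boldsymbol\Phi_{I^c}^\top$, padded with zeros, over subsets $I\subset[n]$. Condition on the rows in $I^c$. The block then has independent polynomial rows $\boldsymbol\Phi_{I^c}\varphi(Z_i)$. Their second moment matrix has rank at most $n$ and norm at most $\|M\|\|\boldsymbol\Phi_{I^c}\|^2$. Apply the second bound to these rows, and then to $\boldsymbol\Phi_{I^c}$. $\square$

**Lemma E.2.** Let $W_i=AZ_i$, where $A$ is diagonal with $\sum_{j\in B_0}a_j^2=1$ and $0<a_j\le b\le1$ on $B_0$. Define $\boldsymbol\Phi_k$ as in Step 4 of Appendix A.2. Then $\|\boldsymbol\Phi_k\|\prec1+\sqrt n\,b^k$. If $k\ge1$ and $nb^{2k}\le1$, then
$$\|\boldsymbol\Phi_k\boldsymbol\Phi_k^\top-I\|\prec b+\sqrt n\,b^k.$$

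*Proof.* Distinct multilinear monomials are orthogonal, and each occurs $k!$ times in $\Phi_k$. The second moment matrix therefore has norm at most $k!\,b^{2k}$ and trace at most one. Lemma E.1 bounds $\|\boldsymbol\Phi_k\|$ and the off-diagonal part.

For the diagonal, let $w=(W_i)_{B_0}$. The variable $\|w\|^2-1$ is centred with variance at most $2b^2$. For $k=1$ this suffices. For $k\ge2$, we also have
$$0\le\|w\|^{2k}-\|\Phi_k(w)\|^2\le\binom k2\|w\|^{2k-4}\sum_jw_j^4\prec b^2.\qquad\square$$
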